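\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Loss}{\mathcal{L}}

\title{Infinity Learning by Telescoping:\\ A Short Proof of the $\infty$-SGD Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Zahran, Sheoran, Fahmy and Ribeiro (2020) introduced $\infty$-SGD, which fits a parametric Continuous Time Markov Chain (CTMC) to steady-state counts by using a randomly stopped series in place of the gradient. We give a short, self-contained proof of their main theorem. Differentiating the balance equation shows that the series telescopes from the true gradient down to zero. Unbiasedness is then linearity of expectation, and finite variance is the triangle inequality in $L^2$. We also give an elementary proof of the final step, convergence to fixed points, which the original paper delegates to the literature. The printed theorem needs two index corrections, and its convergence claim needs qualification. Counterexamples show that each change is necessary.
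\end{abstract}

\section{Introduction}

\emph{Must one differentiate through an infinitely long run of a Markov chain to justify gradient descent on its steady state?}
The question arises when a queueing model is fitted to logs that record how often each state was seen, but not in what order. For this task Gao et al.\ (2020) proposed $\infty$-SGD. The method expands the gradient of the loss as a series, stops the series at a geometric time with parameter $p$, and reweights the terms that remain. Their Theorem~1 states that this is a valid stochastic gradient method whenever $p$ is below the spectral gap $\delta$ of the uniformized chain.

Their proof differentiates the $t$-step transition matrix and lets $t\to\infty$. It then verifies the hypothesis of a general debiasing theorem by means of an eigendecomposition. We show that one differentiation of the balance equation replaces all of these steps.

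\begin{remark}[Printed and intended statements]\label{rem:reading}
Gao et al.\ argue that their estimator is unbiased with finite variance, and conclude that a Robbins--Monro iteration finds a fixed point. These are the three assertions we prove. Read literally, the printed theorem is false, for two reasons. Its formula contains two index slips, which we correct in Definition~\ref{def:est}. Also, ``minimizes'' can only mean convergence to fixed points, and even this can fail if the iterates are unbounded, or in the degenerate case where $\delta=1$ and $p\to1$. Supplementary Materials A1--A3 give the counterexamples.
\end{remark}

\paragraph{Contributions.}
We prove unbiasedness and finite variance from one telescoping identity. The proof covers every finite irreducible chain, diagonalizable or not. It gives unbiasedness for all $p\in(0,1)$ and finite variance for all $p<\delta(2-\delta)$. We then prove convergence of the clipped iteration by summing two inequalities, with no martingale convergence theorem. Apart from calculus and basic probability, we use only the matrix facts listed in the next section.

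\section{Preliminaries}

Let $\sS$ be a finite set of at least two states. For a known input $x$ and each $\theta\in(0,\infty)^d$, let $Q=Q(x,\theta)$ be the transition rate matrix of an ergodic (that is, irreducible) CTMC on $\sS$. We take $Q$ to be $C^2$ in $\theta$; the original proof invokes infinite differentiability. Distributions are row vectors, $\one$ is the column of ones, and $\partial_k=\partial/\partial\theta_k$. Norms are Euclidean for vectors and operator norms for matrices.

\paragraph{Steady state and uniformization.}
The steady state $\pi=\pi(x,\theta)$ solves the balance equation
\begin{equation}\label{eq:balance}
\pi Q=0,\qquad \pi\one=1.
\end{equation}
Let $\gamma>\max_i(-Q_{ii})$ be continuous in $\theta$; Gao et al.\ use this maximum plus a constant. Set
\[
P=I+Q/\gamma,\qquad A=P-\one\pi .
\]
The stochastic matrix $P$ is irreducible with positive diagonal. By the Perron--Frobenius theorem, $\pi$ is unique and positive, the eigenvalue $1$ of $P$ is simple, and the largest modulus $\rho$ of the other eigenvalues is less than $1$. The spectral gap is $\delta=1-\rho$.

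The row vectors with sum zero form an invariant subspace of $P$, on which $A$ agrees with $P$. Since also $\pi A=0$, the spectral radius of $A$ is $\rho$. We use two more textbook facts: the spectral radius is continuous in the matrix, and $B^t\to0$ if $B$ has spectral radius less than $1$.

\paragraph{Learning task.}
\emph{Training data:} There are $M$ time windows $(x_m,y_m)$, where $y_m$ lists the counts of the states in an observed set $\sS'\subseteq\sS$.

\emph{Loss function:} The objective is
\[
F(\theta)=\frac1M\sum_{m=1}^M\Loss(y_m,\pi(x_m,\theta)),\qquad
\Loss(y,\pi)=-\sum_{j\in\sS'}y_j\log\frac{\pi_j}{\sum_{i\in\sS'}\pi_i}.
\]
We use only that $\Loss$ is nonnegative and $C^2$ on positive vectors. The denominator may therefore also run over $\sS$, as it does in Equation~(3) of Gao et al.

\emph{Fixed points:} The algorithm clips its parameters to $\Theta=[\epsilon,\infty)^d$, where $0<\epsilon<1$. A point $\theta\in\Theta$ is a \emph{fixed point} if
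\begin{equation}\label{eq:fixed}
\partial_kF(\theta)\ge0\ \text{ for every $k$, with equality whenever }\theta_k>\epsilon .
\end{equation}
This is the first-order condition for a minimum on $\Theta$. It says exactly that a clipped step along $-\nabla F$ leaves $\theta$ in place.

\section{Related Work}

\emph{The $\infty$-SGD theorem.}
The only earlier proof we know is that of Gao et al.\ (2020). It rests on their Lemma~1 and Proposition~1, on Theorem~1 of Rhee and Glynn (2015), and on Bottou (1998). We invoke none of these results.

\emph{Steady-state derivatives.}
Differentiating the balance equation is classical. Schweitzer (1968) and Golub and Meyer (1986) express the derivative of $\pi$ through the fundamental matrix and the group inverse, respectively. Our Lemma~\ref{lem:tel} starts from the same identity, but substitutes it into the estimator without solving it. Wang and Rhee (2026) construct different unbiased estimators, based on couplings, for general state spaces.

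\emph{Randomly stopped sums.}
Dividing each term by its survival probability is the Russian roulette device of von Neumann and Ulam; see McLeish (2011) and Rhee and Glynn (2015). Chen et al.\ (2019) apply it to a Neumann series for a gradient. Closest to our argument are the randomized telescopes of Beatson and Adams (2019), who bound the variance when the increments decay geometrically. They telescope the gradients of truncated losses, and assume that these converge uniformly. Our telescope begins at the true gradient, so no limit has to be differentiated.

\emph{Projected stochastic gradients.}
Almost sure convergence to stationary points is known in general settings. Li and Milzarek (2022) use martingale convergence and a crossing argument, and Borowski and Miasojedow (2025) use a projected differential equation. Our proof borrows two ideas. The Moreau envelope as a potential, with its one-step inequality, is due to Davis and Drusvyatskiy (2019). Bounding the increments of a squared stationarity measure follows Bottou's (1998) treatment of $\|\nabla F\|^2$ in the unconstrained case.

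\section{Analyzing $\infty$-SGD from the Balance Equation}

We first define the estimator and compute its moments at a fixed parameter. We then turn to the iteration.

\subsection{Moments via Telescoping}

Fix one window $(x,y)$. Write $f(\theta)=\Loss(y,\pi(x,\theta))$, and let $g$ be the column vector with entries $\partial\Loss/\partial\pi_n$, evaluated at $\pi(x,\theta)$.

\begin{definition}[The $\infty$-SGD estimator]\label{def:est}
Let $p\in(0,1)$ and $q=1-p$. Let $X\in\{1,2,\dots\}$ be geometric, with $\Pr[X>t]=q^t$. Let $V$ be the matrix whose $k$-th row is $\pi(\partial_kQ)/\gamma$. The estimator is
\begin{equation}\label{eq:est}
G=\sum_{t=0}^{X-1}\frac{VP^tg}{\Pr[X>t]}\ \in\R^d .
\end{equation}
\end{definition}

Since $\pi Q=0$, the $k$-th row of $V$ equals $\pi\,\partial_kP$ wherever $\gamma$ is differentiable. In the notation of Gao et al., Equation~\eqref{eq:est} therefore reads
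\[
G_k=\sum_{ij}\sum_{mn}\pi_m\,\Gamma_{ijmn}\,g_n\,\partial_kQ_{ij},\qquad
\Gamma_{ijmn}=\sum_{t=0}^{X-1}\left[\frac{\partial P}{\partial q_{ij}}\frac{P^t}{\Pr[X>t]}\right]_{mn}.
\]
Their statement prints the upper limit $X$ in place of $X-1$. It also prints $\mu_m\pi_n$ in place of $\pi_m$, where $\mu$ is an initial distribution. The corrected form is the one their proof computes with: that proof multiplies $\Gamma_{ij}$ on the left by $\one\pi$, and evaluates the mean of a sum of $X$ terms.

\begin{lemma}\label{lem:tel}
The steady state is $C^2$ in $\theta$. Let $J$ be the matrix whose $k$-th row is $\partial_k\pi$, and put $u_t=JA^tg$. Then
\begin{equation}\label{eq:tel}
u_0=\nabla f(\theta)\qquad\text{and}\qquad VP^tg=u_t-u_{t+1}\quad(t\ge0).
\end{equation}
\end{lemma}

Supplementary Material B1 has the proof. The matrix $J$ appears only in the analysis, and we never need a formula for it.

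\begin{proposition}[Moments of the Stopped Telescope]\label{prop:mom}
For every $p\in(0,1)$,
\begin{equation}\label{eq:mom}
\E G=\nabla f(\theta),\qquad
\bigl(\E\|G\|^2\bigr)^{1/2}\le\beta(\theta,q):=2\|J\|\,\|g\|\sum_{t\ge0}\bigl\|(A/\sqrt q)^t\bigr\| .
\end{equation}
The function $\beta$ is finite and locally bounded on the set $\{(\theta,q):\rho(\theta)^2<q\le1\}$. In particular, $G$ has finite variance if $p<\delta(2-\delta)$, and hence if $p<\delta$.
\end{proposition}

The proof, in Supplementary Material B2, rests on the fact that the $t$-th term carries a random weight with mean $1$ and $L^2$ norm $q^{-t/2}$.

\subsection{Convergence via the Moreau Envelope}

\begin{theorem}[$\infty$-SGD; Gao et al.\ 2020, read as in Remark~\ref{rem:reading}]\label{thm:main}
Let $\theta^{(0)}\in(0,\infty)^d$, and let the learning rates $\eta_h>0$ satisfy $\sum_h\eta_h=\infty$ and $\sum_h\eta_h^2<\infty$. At step $h$, draw a window uniformly and independently of the past, and let $\delta_h$ be its spectral gap at $\theta^{(h)}$. Choose any $p_h\in(0,\delta_h)$, possibly depending on the window and the past. Form $G^{(h)}$ by Equation~\eqref{eq:est} with a fresh geometric sample, and update coordinatewise by
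\[
\theta^{(h+1)}=\max\bigl(\theta^{(h)}-\eta_hG^{(h)},\,\epsilon\bigr).
\]
\begin{enumerate}
\item[(a)] Given the past, the window and $p_h$, the vector $G^{(h)}$ is an unbiased, finite-variance estimate of the gradient of that window's loss. Given only the past, its mean is $\nabla F(\theta^{(h)})$.
\item[(b)] Suppose that $\delta<1$ for all windows and parameters, or else that $p_h\le\bar p$ for a constant $\bar p<1$. Then, almost surely on the event that the iterates are bounded, every limit point of $(\theta^{(h)})$ is a fixed point.
\end{enumerate}
In particular, in the setting of (b), if all fixed points minimize $F$ on $\Theta$ (as they do for convex $F$), then $F(\theta^{(h)})\to\min_\Theta F$ almost surely on that event.
\end{theorem}

Supplementary Material B3 has the proof. It measures progress by the difference $D$ between $F$ and its Moreau envelope. One inequality shows that $\sum_h\eta_hD(\theta^{(h)})$ is finite. A second shows that $D(\theta^{(h)})$ converges, so its limit must be zero. The $p_h$ need not stay away from $0$ or from $\delta_h$.

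\section{Results}

Our results are mathematical, and we refer to Gao et al.\ (2020) for experiments. Here we compare the proofs and describe the limits of the theorem.

\paragraph{Baseline proofs.}
Table~\ref{tab:compare} lists what replaces each step of the original argument. One could also assemble a proof from existing results. It would take Schweitzer's formula, expand the fundamental matrix as a Neumann series, apply a theorem on randomly stopped sums, and localize a convergence theorem such as that of Li and Milzarek. Equation~\eqref{eq:tel} and the triangle inequality replace the first three steps. Two summable bounds replace the fourth.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}p{0.17\textwidth}p{0.44\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & Gao et al.\ (2020) & This paper\\
\midrule
Gradient series & Differentiate $P^t$, treat two cases for $\gamma$, split the sum, let $t\to\infty$ & Differentiate $\pi Q=0$\\
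Unbiasedness & Rhee--Glynn theorem and Fubini & Sum a telescope termwise\\
Finite variance & Diagonalize $P$ with real eigenvalues, bound tail sums, form a Cauchy product & Triangle inequality in $L^2$\\
Convergence & Cited & Proved from two inequalities\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sharpness.}
Gao et al.\ observe that the condition $p<\delta$ is loose, and the last series in their proof does converge for $p<\delta(2-\delta)$. This range cannot be enlarged in general: in Supplementary Material A1 the variance is infinite for all $p\ge\delta(2-\delta)$. Supplementary Materials A2 and A3 show that none of the qualifications in Theorem~\ref{thm:main}(b) can be dropped.

\section{Conclusions}

The terms sampled by $\infty$-SGD are the successive differences of a sequence that starts at the gradient and decays geometrically. This one fact gives both the mean and the variance bound of the estimator. The bound is locally uniform, which is all that an elementary convergence argument needs.

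\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beatson, A., and Adams, R.~P. 2019. Efficient optimization of loops and limits with randomized telescoping sums. In \emph{ICML}. arXiv:1905.07006.
\item Borowski, M., and Miasojedow, B. 2025. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256.
\item Bottou, L. 1998. Online algorithms and stochastic approximations. In Saad, D., ed., \emph{Online Learning and Neural Networks}. Cambridge University Press.
\item Chen, R.~T.~Q.; Behrmann, J.; Duvenaud, D.; and Jacobsen, J.-H. 2019. Residual flows for invertible generative modeling. In \emph{NeurIPS}. arXiv:1906.02735.
\item Davis, D., and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29(1). arXiv:1803.06523.
\item Gao, J.; Zahran, M.~A.; Sheoran, A.; Fahmy, S.; and Ribeiro, B. 2020. Infinity learning: Learning Markov chains from aggregate steady-state observations. In \emph{AAAI}. arXiv:2002.04186.
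\item Golub, G.~H., and Meyer, C.~D. 1986. Using the QR factorization and group inversion to compute, differentiate, and estimate the sensitivity of stationary probabilities for Markov chains. \emph{SIAM J. Algebraic Discrete Methods} 7(2).
\item Li, X., and Milzarek, A. 2022. A unified convergence theorem for stochastic optimization methods. In \emph{NeurIPS}. arXiv:2206.03907.
\item McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17(4).
\item Rhee, C.-H., and Glynn, P.~W. 2015. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63(5).
\item Schweitzer, P.~J. 1968. Perturbation theory and finite Markov chains. \emph{J. Appl. Probab.} 5(2).
\item Wang, J., and Rhee, C.-H. 2026. Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.
\end{list}}

\section*{Supplementary Material}

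The examples A1--A3 are not used in the proofs B1--B3. Each example has $d=M=1$, $\sS'=\sS$, and a single observation.

\subsection*{Supplementary Material A1: A Two-State Chain}

Take
\[
Q=\begin{bmatrix}-1&1\\ \theta&-\theta\end{bmatrix},\qquad \gamma=1+\max(1,\theta),
\]
and observe state $1$. Then $F(\theta)=\log(1+1/\theta)$, so $F'\ne0$. For $\theta<1$ we have $\gamma=2$, the second eigenvalue of $P$ is $\rho=(1-\theta)/2$, and $u_t=\rho^tF'(\theta)$.

\emph{The printed weight.} Let $\mu=(1,0)$. With the weight $\mu_m\pi_n$, the formula involves only the first row of $\partial P/\partial\theta$, which is zero. The printed estimator thus vanishes identically, and the iteration never moves from any $\theta\in[\epsilon,1)$.

\emph{The printed upper limit.} With the correct weight but the upper limit $X$, the $t$-th term has mean weight $\Pr[X\ge t]/\Pr[X>t]=1/q$ for $t\ge1$. The estimator then has mean $(u_0-u_1)+u_1/q=(1+\rho p/q)F'$, so it is biased. Letting $X$ start at $0$ gives the mean $F'/q$, which is also biased.

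\emph{The variance threshold.} All terms of Equation~\eqref{eq:est} have the same sign. Dropping the cross terms gives
\[
\E G^2\ge(1-\rho)^2F'(\theta)^2\sum_{t\ge0}(\rho^2/q)^t .
\]
This is infinite when $q\le\rho^2$, that is, when $p\ge\delta(2-\delta)$.

\subsection*{Supplementary Material A2: Arbitrary Smooth Losses}

Given any smooth $F>0$, put $\pi=(e^{-F},1-e^{-F})$, $Q=\one\pi-I$ and $\gamma=1$, and observe state $1$. The loss is $F$. Since $A=0$, we may take $p_h=1/2$, and $G=F'$ exactly. So $\infty$-SGD includes clipped gradient descent on an arbitrary positive smooth function.

Now let $F(\theta)=2+\sin(\theta^2)$, whose minimum is $1$. A run started at a maximizer stays there, so global minimization cannot be promised.

Next, let $\theta^{(0)}$ be the least positive solution of $\cos(\theta^2)=-1$. The points $\theta^{(h)}=\theta^{(0)}\sqrt{2h+1}$ satisfy $F'(\theta^{(h)})=-2\theta^{(h)}$. They are therefore the iterates for the admissible learning rates
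\[
\eta_h=\frac12\left(\sqrt{\frac{2h+3}{2h+1}}-1\right)\sim\frac1{4h}.
\]
This unbounded run has no limit point, its loss is always $2$, and its gradient diverges.

\subsection*{Supplementary Material A3: Stopping Probabilities Tending to One}

Let $a=(1,-1,0)$ and $b=(1,1,-2)$, and consider the positive stochastic matrix
\[
P=\tfrac13\one\one^\T+\tfrac1{10}a^\T b+\tfrac1{10}\sin(\theta-1)\,\one a,
\]
with $Q=P-I$ and $\gamma=1$. Observe state $3$. At $\theta=1$ the steady state is uniform and $A=a^\T b/10$. Thus $A^2=0$ and $\delta=1$. Moreover $V=a/10$ and $g=b^\T$, so the terms $VP^tg$ are $0,\,3/25,\,0,\,0,\dots$ Hence $F'(1)=3/25$.

Start at $\theta^{(0)}=1$, and use $p_h=1-2^{-h-2}<\delta$ as long as the iterate equals $1$. By a union bound, with probability at least $1/2$ every geometric sample equals $1$. On this event every $G^{(h)}$ is zero, and the run remains at a point that violates Equation~\eqref{eq:fixed}.

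\subsection*{Supplementary Material B1: Proof of Lemma~\ref{lem:tel}}

The claim is that $\pi$ is $C^2$, that $u_0=\nabla f$, and that $VP^tg=u_t-u_{t+1}$.

\begin{proof}
Equation~\eqref{eq:balance} is a linear system with $C^2$ coefficients and a unique solution. Cramer's rule, applied locally to a nonsingular square subsystem, shows that $\pi$ is $C^2$. Differentiating the system gives
\[
\pi(\partial_kQ)/\gamma=-(\partial_k\pi)Q/\gamma=(\partial_k\pi)(I-P),\qquad(\partial_k\pi)\one=0 .
\]
The first identity says that $V=J(I-P)$. The second says that the rows of $J$ sum to zero, so $JP^t=JA^t$. Hence $VP^tg=JP^tg-JP^{t+1}g=u_t-u_{t+1}$. Finally, $u_0=Jg=\nabla f$ by the chain rule.
\end{proof}

\subsection*{Supplementary Material B2: Proof of Proposition~\ref{prop:mom}}

The claim is Equation~\eqref{eq:mom}, with $\beta$ locally bounded where $\rho^2<q$.

\begin{proof}
If a matrix $B$ has spectral radius less than $1$, then $\|B^N\|<1/2$ for some $N$, and so
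\[
\sum_{t\ge0}\|B^t\|\le2\sum_{t<N}\|B^t\| .
\]
The same $N$ works for all matrices near $B$. Taking $B=A/\sqrt q$ proves the claim about $\beta$. Taking $B=A$ gives $\sum_t\|u_t\|<\infty$.

Let $W_t=q^{-t}$ if $X>t$, and $W_t=0$ otherwise. Then $\E W_t=1$ and $\E W_t^2=q^{-t}$. By Lemma~\ref{lem:tel}, $G=\sum_{t\ge0}(u_t-u_{t+1})W_t$. Absolute convergence allows us to take the expectation termwise:
\[
\E G=\sum_{t\ge0}(u_t-u_{t+1})=u_0=\nabla f .
\]
The triangle inequality in $L^2$ gives
\[
\bigl(\E\|G\|^2\bigr)^{1/2}\le\sum_{t\ge0}\|u_t-u_{t+1}\|\,q^{-t/2}\le2\sum_{t\ge0}\|u_t\|\,q^{-t/2}\le\beta(\theta,q).\qedhere
\]
\end{proof}

\subsection*{Supplementary Material B3: Proof of Theorem~\ref{thm:main}}

Part (a) is Proposition~\ref{prop:mom}, followed by an average over the windows. It remains to prove part (b), that the limit points of almost every bounded run are fixed points.

\begin{proof}
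Fix an integer $R\ge2$ and let $K=[\epsilon,R]^d$. Write $\E_h$ for expectation given the history before step $h$. If the first alternative in (b) holds, put $\bar p=1$. For each window, the set
\[
\{(\theta,q):\ \theta\in K,\ \max(\rho(\theta),1-\bar p)\le q\le1\}
\]
is compact, and it contains every pair $(\theta^{(h)},1-p_h)$ used with that window while $\theta^{(h)}\in K$. On this set $q>0$ and $\rho^2\le\rho q<q$, so $\beta$ is bounded. Hence there is a constant $\sigma$ such that
\begin{equation}\label{eq:oracle}
\E_hG^{(h)}=\nabla F(\theta^{(h)}),\qquad \E_h\|G^{(h)}\|^2\le\sigma^2\qquad\text{whenever }\theta^{(h)}\in K .
\end{equation}

\emph{The potential.} Choose $c>\max_K\|\nabla^2F\|$, and define on $\Theta$
\begin{equation}\label{eq:env}
\phi(\theta)=\min_{z\in K}\bigl\{F(z)+c\|z-\theta\|^2\bigr\}\ge0,\qquad D=F-\phi .
\end{equation}
The expression in braces is strictly convex in $z$, so its minimizer $z(\theta)$ is unique and continuous in $\theta$. Taking $z=\theta$ shows that $D\ge0$ on $K$. Also, $D$ is Lipschitz on $K$, with constant $\ell$ say, because $\phi$ is a minimum of uniformly Lipschitz functions there. For $\theta\in K$ and $z=z(\theta)$, Taylor's theorem gives
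\begin{equation}\label{eq:taylor}
\langle\nabla F(\theta),z-\theta\rangle\le F(z)-F(\theta)+c\|z-\theta\|^2=-D(\theta).
\end{equation}
For $h\ge1$, write $D_h=D(\theta^{(h)})$, and let $\chi_h$ be the indicator that $\theta^{(1)},\dots,\theta^{(h)}\in K$.

\emph{First inequality.} Suppose $\chi_h=1$, and let $z=z(\theta^{(h)})$. Clipping does not increase the distance to any point of $\Theta$. Therefore
\begin{align*}
\phi(\theta^{(h+1)})&\le F(z)+c\|z-\theta^{(h)}+\eta_hG^{(h)}\|^2\\
&=\phi(\theta^{(h)})+2c\eta_h\langle G^{(h)},z-\theta^{(h)}\rangle+c\eta_h^2\|G^{(h)}\|^2 .
\end{align*}
Equations~\eqref{eq:oracle} and~\eqref{eq:taylor}, together with $\chi_{h+1}\le\chi_h$, now give
\[
\E[\chi_{h+1}\phi(\theta^{(h+1)})]\le\E[\chi_h\phi(\theta^{(h)})]-2c\eta_h\E[\chi_hD_h]+c\sigma^2\eta_h^2 .
\]
Summing over $h$ and using $\phi\ge0$, we obtain
\begin{equation}\label{eq:sum}
\sum_{h\ge1}\eta_h\E[\chi_hD_h]<\infty .
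\end{equation}

\emph{Second inequality.} If $\chi_{h+1}=1$, then $|D_{h+1}-D_h|\le\ell\eta_h\|G^{(h)}\|$. Since $D_{h+1}^2-D_h^2=2D_h(D_{h+1}-D_h)+(D_{h+1}-D_h)^2$, it follows that
\begin{align*}
\E\bigl[\chi_{h+1}|D_{h+1}^2-D_h^2|\bigr]
&\le\E\bigl[\chi_h\bigl(2\ell\eta_hD_h\|G^{(h)}\|+\ell^2\eta_h^2\|G^{(h)}\|^2\bigr)\bigr]\\
&\le2\ell\sigma\,\eta_h\E[\chi_hD_h]+\ell^2\sigma^2\eta_h^2 .
\end{align*}
The last expression is summable by Equation~\eqref{eq:sum}.

\emph{Conclusion.} A nonnegative series with finite expectation is finite almost surely. So, almost surely on the event that all $\chi_h=1$,
\[
\sum_h|D_{h+1}^2-D_h^2|<\infty\qquad\text{and}\qquad\sum_h\eta_hD_h<\infty .
\]
By the first bound $D_h$ converges. By the second its limit is $0$, since $\sum_h\eta_h=\infty$.

Outside one null set, this holds for all integers $R\ge2$ at once. Given a bounded run, choose $R$ so that $\theta^{(h)}\in[\epsilon,R-1]^d$ for all $h\ge1$. Any limit point $\theta^*$ then has $D(\theta^*)=0$, so $z=\theta^*$ minimizes $F(z)+c\|z-\theta^*\|^2$ over $K$. The quadratic term has zero gradient at $\theta^*$, and no constraint $z_k\le R$ is active. The first-order condition for this minimum is therefore Equation~\eqref{eq:fixed}, which proves (b). The last assertion of the theorem follows from the continuity of $F$.
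\end{proof}

\end{document}
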